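# An Eigengap Carves a River: River Valley Landscapes without Slow Spinning

Claude

*Autonomous unpublished manuscript*

## Abstract

The river valley picture explains Warmup-Stable-Decay (WSD) learning rates: the stable phase travels along a curve at the bottom of a valley, and the decay phase brings the iterate back to that curve. Existing analyses assume that the curve exists, that it is unique, and that the flattest Hessian eigenvector spins slowly. We show that a condition on eigenvalues alone can replace these assumptions. If the Hessian of a $C^2$ loss has one flat and $d-1$ sharp eigenvalues at every point, then gradient flow has a canonical invariant $C^1$ curve that attracts every trajectory exponentially fast. The eigenvectors may rotate arbitrarily fast, and the constants depend on neither the dimension nor the largest eigenvalue. SGD follows this curve at a pace set by the sum of its learning rates. Under WSD with inverse proportional decay, its loss above the curve is at most proportional to the current learning rate. Having a single flat direction is essential: with two the attraction rate can be halved, and with sufficiently many there may be no exponentially attracting generalized river.

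## 1 Introduction

The WSD schedule (Hu et al., 2024) holds the learning rate constant and then decays it quickly. Its loss stays high for most of training and falls sharply at the end. Wen et al. (2024) explain this with a *river valley landscape*. The iterate advances along a one-dimensional river while noise keeps it on the hillsides, and the decay removes the resulting hill component of the loss.

Their definition has two kinds of ingredients. One is an *eigengap*: a single Hessian eigenvalue is small and the others are large. The rest concern the corresponding eigenvector $v_d$. There must be a unique curve on which $\nabla L$ is parallel to $v_d$, and $v_d$ must *spin slowly*. These conditions supply the river in advance and restrict the third derivative of the loss. This leads to our question:

*Does an eigengap create a river by itself, however the eigenvectors move?*

There is reason for doubt. The linear system $\dot\xi=-H(t)\xi$ need not separate into fast and slow modes when each $H(t)$ has an eigengap, because rapid rotation averages the eigenvalues together. We show that the answer is nevertheless yes.

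1. **The river exists and is unique (Theorem 3.2).** We define it as the union of the trajectories that have always been slow. It is a single unbranched curve through all critical points, and it attracts the whole space.
2. **The explanation of WSD survives (Theorem 3.3).** SGD tracks this river for learning rates up to $1.9/\gamma_{\max}$, under any unbiased noise of bounded variance.
3. **One flat direction is special (Theorem 4.2).** With two or more, a loss can realize the averaging described above, and the analogous theorem is false.

## 2 Related Work

**River Valley Landscapes.** The closest results are those of Wen et al. (2024) and Lu et al. (2026). The former prove tracking for gradient flow and gradient descent, and for SGD on a straight river. The latter raise the learning rate for gradient descent to about $2/\gamma_{\max}$ and treat momentum. Both assume existence, uniqueness and slow spinning, and their deterministic distance bounds do not tend to zero with time. Chen et al. (2026) observe rapid Hessian rotation in language model training, although at learning rates beyond our range. Bégout et al. (2026) construct talwegs near nondegenerate minimizers, and Davis et al. (2024) construct ravines near minimizers with fourth-order growth. Our construction is global and needs no minimizer.

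**Invariant Manifolds.** Normal hyperbolicity (Fenichel, 1971) starts from a known manifold. Inertial manifolds (Mallet-Paret and Sell, 1988) and dominance theory (Forni and Sepulchre, 2019) start from a splitting or an invariant cone field. A pointwise eigengap provides none of these directly. It does make the flow contract areas. Deducing transverse stability from area contraction is a classical idea (Hartman and Olech, 1962; Muldowney, 1990), which we use in Lemma A.3. That argument needs a lower bound on the speed of the flow. We derive this bound, and the existence of slow trajectories, from the eigengap.

**Duality and Rigidity.** Our main tool is a Moreau envelope with a negative parameter. Exploiting a spectral gap through a saddle point is familiar from Amann and Zehnder (1980). The two-point inequalities that we apply to the envelope are standard in smooth convex optimization (Nesterov, 2004). The logarithmic twists in our examples follow John (1961).

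## 3 Theoretical Analysis with an Eigengap Alone

**Intuition and Outline.** For a quadratic loss, write the gradient as $(g_i)$ in an eigenbasis and choose a number $c$ inside the eigengap. The quantity
$$V=\sum_i \frac{g_i^2}{2(c-\lambda_i)}$$
is positive when the flat component dominates. We extend $V$ to nonquadratic losses without referring to eigenvectors, and we show that gradient flow preserves $\{V>0\}$. In this region the speed cannot decay quickly. Areas do decay quickly, so trajectories are pressed together sideways. The curve onto which they are pressed is the river.

### 3.1 Setting and Assumptions

Let $L\in C^2(\mathbb R^d)$ with $d\ge2$. Let $\lambda_1\ge\dots\ge\lambda_d$ be its Hessian eigenvalues and $v_d$ a unit eigenvector for $\lambda_d$. We write $|\cdot|$ for the Euclidean norm. Throughout, $C$, $\varepsilon_0$ and $\omega$ are positive absolute constants.

**Assumption 1 (Eigengap).** At every point of $\mathbb R^d$,
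$$|\lambda_d|\le\gamma_{\rm flat},\qquad \gamma\le\lambda_{d-1}\le\lambda_1\le\gamma_{\max},$$
where $0<\gamma_{\rm flat}\le\varepsilon_0\gamma$.

The gradient flow $\phi_t$, which solves $\dot w=-\nabla L(w)$, is then defined for all $t\in\mathbb R$.

**Definition 3.1 (River).** The river consists of the points whose gradient grows no faster than the flat curvature allows when we follow the flow upstream:
$$\mathcal M=\Big\{x:\ \sup_{t\ge0}e^{-\gamma_{\rm flat}t}\,|\nabla L(\phi_{-t}x)|<\infty\Big\}.$$

This set is invariant and contains every critical point. It is not evident that it is a curve, or even that it is nonempty.

We say that a nonempty closed set $\mathcal N$ *attracts at rate $\lambda$* if there is a constant $C'$ with
$$\operatorname{dist}(\phi_tw,\mathcal N)\le C'e^{-\lambda t}\operatorname{dist}(w,\mathcal N)\qquad\text{for all }w\in\mathbb R^d,\ t\ge0.$$

### 3.2 Gradient Flow Dynamics

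**Theorem 3.2.** *Under Assumption 1, the following hold.*

1. ***Shape.*** *$\mathcal M$ is a closed subset and a $C^1$ submanifold of $\mathbb R^d$, diffeomorphic to $\mathbb R$.*
2. ***Tracking.*** *There is a continuous map $\pi:\mathbb R^d\to\mathcal M$ such that, for all $w$ and $t\ge0$,*
$$|\phi_tw-\phi_t\pi(w)|\le Ce^{-0.9\gamma t}\operatorname{dist}(w,\mathcal M).$$
3. ***Uniqueness.*** *Every set that attracts at a rate $\lambda>\gamma_{\rm flat}$ contains $\mathcal M$. If it is homeomorphic to $\mathbb R$, it equals $\mathcal M$.*
4. ***Alignment.*** *Along any nonconstant trajectory in $\mathcal M$, the angle $\vartheta$ between $\nabla L$ and $v_d$ satisfies*
$$\frac1t\int_0^t\sin^2\vartheta(s)\,ds\le\Big(2+\frac3{\gamma t}\Big)\frac{\gamma_{\rm flat}}\gamma .$$

Appendix A.3 contains the proof. Part 2 has neither a residual distance nor an error in pace, because our river is exactly invariant. Part 4 recovers, in an approximate and averaged form, the alignment that earlier work assumes pointwise.

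*Proof Sketch.* A gradient step of length $1/c$ is a diffeomorphism, because $c$ is never a Hessian eigenvalue. Inverting this step defines an envelope $E$, and we set $V=E-L$. Descent on $L$ and ascent on $E$ both preserve $\{V>0\}$, and the first nearly undoes the second. Every slow point therefore has a nearby point with a long slow history. Area contraction makes repeated replacements converge to a point of $\mathcal M$. Finally, two nearby branches would have to separate quickly upstream, although their velocities nearly agree. This rules out tributaries.

### 3.3 Stochastic Gradient Descent Dynamics

Consider
$$w_{k+1}=w_k-\eta_k(\nabla L(w_k)+\xi_k),$$
where $w_0$ and the learning rates are deterministic. Conditionally on the past, $\mathbb E\xi_k=0$ and $\mathbb E|\xi_k|^2\le\sigma^2$. Put $\tau_k=\sum_{j<k}\eta_j$, and let $m_k$ be a measurably chosen point of $\mathcal M$ nearest to $w_k$. The river component of the loss is $L(m_k)$, and the hill component is $L(w_k)-L(m_k)$.

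**Theorem 3.3.** *Suppose that Assumption 1 holds, $|\nabla L|\le\Delta$ on $\mathcal M$, and $0<\eta_k\le\eta\le1.9/\gamma_{\max}$. Put $\bar\sigma^2=\sigma^2+\Delta^2$.*

1. ***Distance.*** *For every schedule,*
$$\mathbb E|w_k-m_k|^2\le Ce^{-\omega\gamma\tau_k}|w_0-m_0|^2+C\bar\sigma^2\sum_{j<k}\eta_j^2e^{-\omega\gamma(\tau_k-\tau_{j+1})}.$$
2. ***Hill component.*** *If $w_0\in\mathcal M$ and $1/\eta_{j+1}\le1/\eta_j+\omega\gamma$ for all $j$, then*
$$\mathbb E|L(w_k)-L(m_k)|\le C\,\frac{\gamma_{\max}}\gamma\,\eta_k\bar\sigma^2 .$$
3. ***Pace.*** *If $w_0\in\mathcal M$ and $|\nabla L|\ge\Delta_{\min}>0$ on $\mathcal M$, then $m_k=\phi_{t_k}w_0$ for a unique $t_k$. With $\beta=\sqrt\eta\,\bar\sigma\Delta/\Delta_{\min}^2$,*
$$\mathbb E|t_k-\tau_k|\le C\beta\sqrt{\tau_k}+C\big(\beta\sqrt{\gamma_{\rm flat}}+\beta^2\gamma_{\rm flat}\big)\tau_k .$$

The proof is in Appendix A.4. The condition in part 2 allows warmup, a stable phase, inverse proportional decay, and the upward jumps of the WSD-S schedule of Wen et al. (2024). For these schedules, the accumulated learning rate governs progress and the current learning rate bounds the hill. Part 2 is an upper bound and does not identify a leading constant.

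We bound the gradient only on the river. Read literally, Wen et al. (2024) and Lu et al. (2026) require $|\nabla L|\le\Delta$ on a ball of radius at least $6\Delta/\gamma$, which their other hypotheses exclude. Indeed, slow spinning keeps the curvature above $0.9\gamma$ along a transverse segment of length $4\Delta/\gamma$. The gradient then changes by more than $2\Delta$ on that segment.

## 4 Spinning Bends a River but Can Destroy a Generalized River

Under Assumption 1, the river need not be a graph over any line. Pointwise alignment can also occur far from the curve that the dynamics follow.

**Proposition 4.1.** *For each $\varepsilon\in(0,\varepsilon_0]$ and each property below, some smooth loss on $\mathbb R^2$ has that property and satisfies Assumption 1 with $(\gamma_{\rm flat},\gamma,\gamma_{\max})=(\varepsilon,1,3)$.*

1. *The river winds around the origin at least a prescribed number of times.*
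2. *The river is the first coordinate axis, and $\nabla L$ is parallel to $v_d$ at every point of a prescribed finite set off that axis.*

Wen et al. (2024) also propose $p$-dimensional generalized rivers for losses with $p$ flat directions. For these, an eigengap is insufficient.

**Theorem 4.2.** *Let $p\ge2$, $0<\gamma_{\rm flat}<\gamma$, and*
$$\lambda>\max\Big\{0,\ \frac{\gamma-(p-1)\gamma_{\rm flat}}p\Big\}.$$
*There is a smooth loss on $\mathbb R^{p+1}$ whose Hessian everywhere has $p$ eigenvalues in $[-\gamma_{\rm flat},\gamma_{\rm flat}]$ and one in $[\gamma,2\gamma]$, and for which no $p$-dimensional $C^1$ submanifold attracts at rate $\lambda$.*

Both results are proved in Appendix A.5. In the second construction, the flow moves along one flat direction while the sharp direction rotates among the others. For $p=2$, even the rate $\gamma/2$ can fail. For $p\ge1+\gamma/\gamma_{\rm flat}$, no positive rate is guaranteed. If this inequality is strict, the construction gives one loss for which every positive rate fails.

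## 5 Conclusion

A loss with one flat direction everywhere has a river, and gradient flow and SGD follow it. No control of the eigenvectors is needed. Two limitations remain. Our eigengap is assumed on all of $\mathbb R^d$, whereas earlier work makes its assumptions near a given curve. We also require a small absolute ratio $\gamma_{\rm flat}/\gamma$, which we have not optimized. Localizing the theorem and finding the largest admissible ratio are natural next steps.

## References

- H. Amann and E. Zehnder. Nontrivial solutions for a class of nonresonance problems and applications to nonlinear differential equations. *Ann. Scuola Norm. Sup. Pisa*, 1980.
- P. Bégout, J. Bolte, T. Mariotti, and F. Silva. Gradient extremals, talwegs, valleys, and directional alignment for generic gradient descent. arXiv:2604.11213, 2026.
- H. Chen, K. Wen, H. Wen, K. Shen, K. Lyu, and J. Zhu. The limits of quadratic intuition: Hessian rotation in large-step LLM optimization. arXiv:2612.40275, 2026.
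- D. Davis, D. Drusvyatskiy, and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. Preprint, 2024.
- N. Fenichel. Persistence and smoothness of invariant manifolds for flows. *Indiana Univ. Math. J.*, 1971.
- F. Forni and R. Sepulchre. Differential dissipativity theory for dominance analysis. *IEEE Trans. Automat. Control*, 2019.
- P. Hartman and C. Olech. On global asymptotic stability of solutions of differential equations. *Trans. Amer. Math. Soc.*, 1962.
- S. Hu et al. MiniCPM: Unveiling the potential of small language models with scalable training strategies. Preprint, 2024.
- F. John. Rotation and strain. *Comm. Pure Appl. Math.*, 1961.
- M. Lu, Z. Bian, K. Wen, B. Wu, S. Chen, T. Wang, and Z. Li. Towards understanding momentum acceleration in river-valley loss landscape. arXiv:2609.30957, 2026.
- J. Mallet-Paret and G. Sell. Inertial manifolds for reaction diffusion equations in higher space dimensions. *J. Amer. Math. Soc.*, 1988.
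- J. Muldowney. Compound matrices and ordinary differential equations. *Rocky Mountain J. Math.*, 1990.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- K. Wen, Z. Li, J. Wang, D. Hall, P. Liang, and T. Ma. Understanding warmup-stable-decay learning rates: A river valley loss landscape perspective. arXiv:2410.05192, 2024.

## A Omitted Proofs

### A.1 Notation

We divide $L$ by $\gamma$ and rescale time and learning rates, so that $\gamma=1$. Write $a=\gamma_{\rm flat}$, $\Gamma=\gamma_{\max}$, $g=\nabla L$ and $H=\nabla^2L$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, which do not depend on $a$. We choose $\varepsilon_0$ last, so $a$ is small relative to these finitely many constants.

Since $H\succeq-aI$,
$$L(y)\ge L(x)+\langle g(x),y-x\rangle-\tfrac a2|y-x|^2, \tag{1}$$
$$|\phi_tx-\phi_ty|\le e^{at}|x-y|,\qquad |g(\phi_tx)|\le e^{at}|g(x)|\qquad(t\ge0). \tag{2}$$

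We use two classical facts.

- Hadamard's theorem: a $C^1$ map $\mathbb R^d\to\mathbb R^d$ whose derivative has a uniformly bounded inverse is a diffeomorphism.
- If $f$ is convex with $B$-Lipschitz gradient, then $f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge|\nabla f(x)-\nabla f(y)|^2/(2B)$ (Nesterov, 2004, Theorem 2.1.5).

### A.2 Landscape Analysis

Let $c\in(2a,1)$. By Hadamard's theorem, $y\mapsto y-g(y)/c$ has a $C^1$ inverse $x\mapsto y(x)$. Define
$$u(x)=g(y(x))=c(y(x)-x),\qquad E(x)=L(y(x))-\tfrac c2|y(x)-x|^2,\qquad V=E-L.$$
Put
$$K=\frac{ca}{c-a}\le2a,\qquad K'=\frac c{1-c},\qquad R=\frac{|u-\frac c{c-a}g|^2}{2(K+K')},\qquad h=\frac{|u|^2}{2c}-V .$$

**Lemma A.1.** *We have $\nabla E=u$, $-K'I\preceq\nabla^2E\preceq KI$ and $\nabla^2V\preceq3aI$. Moreover, with $y=y(x)$,*
$$-\frac{|g|^2}{2(1-c)}\le V\le\frac{|g|^2}{2(c-a)}-R, \tag{3}$$
$$\frac{\langle u,g\rangle}c+R\le V+\frac{|g|^2}{2(c-a)}, \tag{4}$$
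$$h=L(x)-L(y)-\langle u,x-y\rangle\ge-\frac{a|u|^2}{2c^2},\qquad \langle\nabla V,u\rangle\ge ch-\frac{a|u|^2}{2c}. \tag{5}$$

*Proof.* The point $y$ is critical for $L(\cdot)-\frac c2|\cdot-x|^2$, so $\nabla E=u$. Differentiating gives $\nabla^2E=cH(y)(cI-H(y))^{-1}$. Its eigenvalues $c\lambda_i/(c-\lambda_i)$ lie in $[-K',K]$. Hence also $\nabla^2V\preceq(K+a)I$.

Let $x^-=x-g(x)/c$. Then $u(x^-)=g(x)$ and $E(x^-)=L(x)-|g(x)|^2/(2c)$. Expanding $E$ about $x^-$ with $\nabla^2E\succeq-K'I$ gives the lower bound in (3).

The function $f=\frac K2|\cdot|^2-E$ is convex with $(K+K')$-Lipschitz gradient, and $\nabla f(x)-\nabla f(x^-)=\frac c{c-a}g-u$. Its two Bregman divergences between $x$ and $x^-$ are
$$\frac{|g|^2}{2(c-a)}-V\qquad\text{and}\qquad\frac{|g|^2}{2(c-a)}+V-\frac{\langle u,g\rangle}c .$$
Both are at least $R$, which proves (3) and (4).

The identity in (5) follows from the definitions. It says that $h$ is one of the two Bregman divergences of $L$ between $x$ and $y$. Each is at least $-a|u|^2/(2c^2)$ by (1), and their sum is $\langle u-g,u\rangle/c=\langle\nabla V,u\rangle/c$. ∎

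**Lemma A.2 (Slow points stay slow).** *Put $\nu=\frac{c-2a}{2(c-a)}$. If $V(x)\ge0$ and $t\ge0$, then*
$$V(\phi_tx)\ge e^{-2at}V(x),\qquad V(\phi_tx)\ge\nu\,\frac{1-e^{-(c+2a)t}}{c+2a}\,|g(\phi_tx)|^2. \tag{6}$$
*Moreover, $\mathcal M=\{x:V(\phi_tx)\ge0\text{ for all }t\in\mathbb R\}$, so $\mathcal M$ is closed. For $m\in\mathcal M$ and $t\ge0$,*
$$V(m)\ge\frac{\nu|g(m)|^2}{c+2a},\qquad |g(\phi_tm)|^2\ge\frac{1-2a}{1+2a}\,e^{-2at}|g(m)|^2 . \tag{7}$$

*Proof.* Along gradient flow, (4) and then (3) give
$$\dot V=|g|^2-\langle u,g\rangle\ge-cV+\nu|g|^2\ge-2aV .$$
Integrating, with $|g(\phi_sx)|\ge e^{-a(t-s)}|g(\phi_tx)|$ for $s\le t$, proves (6).

If $x\in\mathcal M$, then $|V(\phi_{-t}x)|=O(e^{2at})$ by (3). Hence $V(x)\ge e^{-ct}V(\phi_{-t}x)\to0$. By invariance, $V\ge0$ on the whole orbit.

Conversely, suppose that $V\ge0$ on the orbit of $x$. Applying (6) from arbitrarily far in the past gives the first inequality in (7) along this orbit. Since $V(\phi_{-t}x)\le e^{2at}V(x)$, we obtain $x\in\mathcal M$.

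Finally,
$$|g(\phi_tm)|^2\ge2(c-a)e^{-2at}V(m)\ge\frac{c-2a}{c+2a}e^{-2at}|g(m)|^2.$$
The set $\mathcal M$ does not depend on $c$, so we may let $c\to1$. ∎

**From now on, $c=10^{-3}$.** Then $u$ is $0.002$-Lipschitz, and $|\nabla V(x)|=|u(x)-u(x^-)|\le2|g(x)|$. Also $V\le|u|^2/c$ by (5).

For $t\ge0$, let $S_t=\phi_t(\{V>0\})$. These sets decrease in $t$. Each contains the noncritical points of $\mathcal M$, and $\bigcap_t\overline{S_t}\subset\mathcal M$. By (3) and (6),
$$V(x)\asymp|g(x)|^2\asymp|u(x)|^2,\qquad |g(\phi_tx)|\gtrsim e^{-at}|g(x)|\qquad(x\in S_1,\ t\ge0). \tag{8}$$

The next lemma is the first place where we use that there is only one flat direction.

**Lemma A.3 (Transverse contraction).** *Let $G>0$, $V(x),V(x')\gtrsim G^2$ and $\ell=|x-x'|\lesssim G$. For every $t\ge0$ there is $\theta$ with $|\theta|\lesssim\ell/G$ and*
$$|\phi_tx-\phi_{t+\theta}x'|\lesssim e^{-(1-2a)t}\ell .$$

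*Proof.* On the segment from $x$ to $x'$, we have $V\ge\min\{V(x),V(x')\}-3a\ell^2/8\gtrsim G^2$. Thus the path $q(s)=\phi_1(x+s(x'-x))$, $0\le s\le1$, lies in $S_1$. It satisfies $|g(q(s))|\gtrsim G$ and $|q'(s)|\lesssim\ell$.

Fix $s$, write $g_\tau=g(\phi_\tau q(s))$, and decompose
$$D\phi_\tau\,q'(s)=\alpha(s,\tau)g_\tau+\zeta_\tau,\qquad \zeta_\tau\perp g_\tau .$$
Both $D\phi_\tau q'(s)$ and $g_\tau$ solve $\dot\xi=-H\xi$. The area that they span has logarithmic derivative equal to minus the trace of $H$ on their plane. This trace is at least $\lambda_d+\lambda_{d-1}\ge1-a$. Therefore $|\zeta_\tau||g_\tau|\le e^{-(1-a)\tau}|\zeta_0||g_0|$, and (8) gives
$$|\zeta_\tau|\lesssim e^{-(1-2a)\tau}\ell .$$

For $n\le\tau\le n+1$, the linearized flow carries $\zeta_n$ to $(\alpha(s,\tau)-\alpha(s,n))g_\tau+\zeta_\tau$. This vector has norm at most $e^a|\zeta_n|$, so
$$|\alpha(s,\tau)-\alpha(s,n)|\lesssim e^{-(1-3a)n}\ell/G.$$
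Since $|\alpha(s,0)|\lesssim\ell/G$, summation gives $|\alpha|\le C_0\ell/G$ for all $\tau\ge0$.

If $t\le2+C_0\ell/G$, take $\theta=0$ and use (2). Otherwise, Peano's theorem gives a positive solution on $[0,1]$ of $\tau'(s)=\alpha(s,\tau(s))$ with $\tau(0)=t-1$. The path $s\mapsto\phi_{\tau(s)}q(s)$ has velocity $\zeta_{\tau(s)}$, so its length is $\lesssim e^{-(1-2a)t}\ell$. It joins $\phi_tx$ to $\phi_{t+\theta}x'$, where $\theta=\tau(1)-\tau(0)$. ∎

**Lemma A.4 (Round trip).** *For every $z\in S_1$ there is $z'\in S_{1/a}$ with $V(z')\gtrsim V(z)$ and $|z'-z|\lesssim|g(z)|$.*

*Proof.* Let $\psi_s$ be the flow of $u=\nabla E$. Put $T=1/a$, $G=|g(z)|$ and $z'=\phi_T\psi_Tz$.

By (5), $|u|^2\ge2c^2V/(c+a)$. Along $\psi$, we therefore have
$$\dot V\ge\frac{c-a}{2c}|u|^2-cV\ge-\frac{2ac}{c+a}V .$$
Thus $V(\psi_Tz)\ge e^{-2}V(z)>0$. It follows that $z'\in S_T$ and $V(z')\ge e^{-4}V(z)$.

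Since $\nabla^2E\preceq2aI$, we have $|u(\psi_sz)|\lesssim G$, and hence $V(\psi_sz)\lesssim G^2$, for $0\le s\le T$. The function $\tilde h=h+a|u|^2/c^2$ is nonnegative. Integrating the last inequality in (5) gives
$$\int_0^T\tilde h(\psi_sz)\,ds\lesssim G^2 .$$

Let $p(t)=\psi_{T-t}z$, $q(t)=\phi_t\psi_Tz$ and $y=y(p)$. Apply (1) once from $q$ to $p$ and once from $y$ to $q$, and add. This gives
$$\frac{d}{dt}\frac{|q-p|^2}2=-\langle g(q)-u(p),q-p\rangle\le h(p)+\frac a2\big(|q-p|^2+|q-y|^2\big)\le\tilde h(p)+\frac{3a}2|q-p|^2 .$$
Since $q(0)=p(0)$, Grönwall's inequality yields $|z'-z|^2\lesssim G^2$. ∎

### A.3 Proof of Theorem 3.2

**Lemma A.5.** *If $x\in S_t$ with $t\ge1$, then $\operatorname{dist}(x,\mathcal M)\lesssim e^{-(1-3a)t}|g(x)|$.*

*Proof.* Write $x=\phi_{t-1}z$ with $z\in S_1$, and take $z'$ from Lemma A.4. Lemma A.3 and (8) give a point $x_1=\phi_{t-1+\theta}z'$ with $|\theta|\lesssim1$ and
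$$|x_1-x|\lesssim e^{-(1-2a)t}|g(z)|\lesssim e^{-(1-3a)t}|u(x)| .$$
Because $1/a$ is large, $x_1\in S_{t+1}$.

Repeating the construction gives points $x_j\in S_{t+j}$ with $|x_{j+1}-x_j|\lesssim e^{-(1-3a)(t+j)}|u(x_j)|$. These factors are summable and $u$ is Lipschitz, so $|u(x_j)|\lesssim|u(x)|$. The sequence therefore converges, within the claimed distance of $x$, to a point of $\bigcap_s\overline{S_s}\subset\mathcal M$. ∎

**Lemma A.6.** *The river is nonempty, and $\operatorname{dist}(\phi_tw,\mathcal M)\lesssim e^{-0.9t}\operatorname{dist}(w,\mathcal M)$ for all $w$ and $t\ge0$.*

*Proof.* **Step 1.** We first prove
$$\operatorname{dist}(\phi_tw,\mathcal M)\lesssim e^{-0.9t}|g(w)|. \tag{9}$$
Expanding $R$ in (4), with $K+K'=\frac{c^2(1-a)}{(c-a)(1-c)}$, gives
$$2(1-a)V\ge-|g|^2+2\Big(1-\frac ac\Big)\langle u,g\rangle+\frac{(1-c)(c-a)}{c^2}|u|^2 .$$
Where $V\le0$, either $\langle u,g\rangle\le0$ or $|u|\le0.04|g|$. In both cases $\dot V\ge0.96|g|^2\ge-1.8V$, by (3).

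Let $t_*=\inf\{t\ge0:V(\phi_tw)>0\}$. For $t<t_*$, we have $|V(\phi_tw)|\lesssim e^{-1.8t}|g(w)|^2$. For finite $t\in[1,t_*]$,
$$|g(\phi_tw)|^2\lesssim\int_{t-1}^t|g(\phi_sw)|^2ds\lesssim|V(\phi_{t-1}w)|.$$
Together with (2), this shows $|g(\phi_tw)|\lesssim e^{-0.9t}|g(w)|$ for $0\le t\le t_*+2$.

If $t_*=\infty$, the trajectory converges to a critical point, which lies in $\mathcal M$. Integrating the speed gives (9).

Otherwise, $\phi_tw\in S_{t-t_*-1}$ for $t\ge t_*+2$. Lemma A.5 and (2) bound its distance from $\mathcal M$ by $Ce^{-(1-4a)(t-t_*)}|g(\phi_{t_*}w)|$, which gives (9). For earlier $t$, add the length travelled until time $t_*+2$. In both cases $\mathcal M\neq\emptyset$.

**Step 2.** Let $m\in\mathcal M$ be nearest to $w$, and put $D=|w-m|$ and $G=|g(m)|$. We claim that
$$|g(\phi_2w)|\lesssim D+G. \tag{10}$$
For $0\le t\le2$, (2) gives $|\phi_tw-m|\lesssim D+G$. Hence $L(\phi_2w)\ge L(m)-C(D+G)^2$ by (1). Again by (1),
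$$L(\phi_tw)-L(m)\le-\frac d{dt}\frac{|\phi_tw-m|^2}2+\frac a2|\phi_tw-m|^2.$$
Since the loss decreases, integration over $[0,1]$ gives $L(\phi_1w)\le L(m)+C(D+G)^2$. Therefore $\int_1^2|g(\phi_tw)|^2dt\lesssim(D+G)^2$, and (2) proves (10).

**Step 3.** Assume $D>0$, and fix a small absolute constant $\delta$. If $D\le\delta G$, then $\nabla^2V\preceq3aI$, $|\nabla V|\le2|g|$ and (10) imply
$$V(\phi_2w)\ge V(\phi_2m)-C\delta G^2\gtrsim G^2 .$$
Lemma A.3, applied to $\phi_2w$ and $\phi_2m$, proves the lemma for $t\ge2$. If $D>\delta G$, then $|g(\phi_2w)|\lesssim D$, and we apply (9) to $\phi_2w$. Times $t\le2$ are covered by (2). ∎

**Lemma A.7 (No tributaries).** *There is an absolute constant $\delta_1>0$ such that the following hold for all $m,m'\in\mathcal M$.*

1. *If $g(m)\ne0$ and $|m-m'|\le\delta_1|g(m)|$, then $m=\phi_\theta m'$ with $|\theta|\le1$ and $|\theta|\lesssim|m-m'|/|g(m)|$.*
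2. *For $t\ge0$, we have $|\phi_{-t}m-\phi_{-t}m'|\lesssim e^{0.01t}|m-m'|$.*

*Proof.* On $\mathcal M$, (3) and (7) give $R\lesssim a|g|^2$, so $|u-g|\lesssim\sqrt a\,|g|$. Since $u$ is $0.002$-Lipschitz,
$$|g(m)-g(m')|\le0.004|m-m'|+C\sqrt a\,|g(m)|. \tag{11}$$
Grönwall's inequality and (7) then give
$$|\phi_{-t}m-\phi_{-t}m'|\lesssim e^{0.01t}\big(|m-m'|+\sqrt a\,|g(m)|\big). \tag{12}$$

Suppose that $g(m)\ne0$. Let $\mathcal O$ be the orbit of $m'$, and put $\rho(t)=\operatorname{dist}(\phi_tm,\mathcal O)/|g(\phi_tm)|$. By (11), river points within distance $|g(\phi_tm)|$ of $\phi_tm$ have comparable gradient norms, so Lemma A.3 applies to them. With (2), (7) and (12), we obtain for $s\ge0$
$$\rho(t+s)\le C_1e^{-0.9s}\rho(t)\ \text{ if }\rho(t)<1,\qquad \rho(t-s)\le C_1e^{0.02s}\big(\rho(t)+\sqrt a\big).$$

Choose $T$ so that $C_1^2e^{-0.9T+0.02(T+1)}\le\frac12$. Choose $\delta_1$ so that $2C_1e^{0.02(T+1)}\delta_1<1$, and require $\sqrt a\le\delta_1$. If $\rho(t)\le\delta_1$, going back by $T+1$ and forward by $T$ shows that $\rho(t-1)\le\delta_1$. Thus $\rho(0)\le\delta_1$ implies $\rho(-n)\le\delta_1$ for all $n$. The forward estimate then gives $\rho(0)=0$.

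Hence $m=\lim_n\phi_{\theta_n}m'$ for some times $\theta_n$. By (1), $|L(m)-L(m')|\lesssim|g(m)||m-m'|$. By (2) and (7),
$$|L(\phi_\theta m')-L(m')|\gtrsim\min\{|\theta|,1\}\,|g(m)|^2.$$
If $\delta_1$ is small enough, then eventually $|\theta_n|\le1$. A convergent subsequence proves part 1.

For the pairs in part 1, $|\phi_{-t}m-\phi_{-t}m'|\lesssim|\theta|e^{at}|g(m)|$, which proves part 2. For all other pairs, part 2 follows from (12). ∎

*Proof of Theorem 3.2.*

**Tracking.** Let $D=\operatorname{dist}(w,\mathcal M)$, and let $x_n\in\mathcal M$ be nearest to $\phi_nw$. Lemma A.6 gives $|x_{n+1}-\phi_1x_n|\lesssim e^{-0.9n}D$. By Lemma A.7, for $n\ge k$,
$$|\phi_{k-n-1}x_{n+1}-\phi_{k-n}x_n|\lesssim e^{0.01(n-k)-0.9n}D .$$
Therefore $\pi(w)=\lim_n\phi_{-n}x_n$ exists, and $|\phi_k\pi(w)-x_k|\lesssim e^{-0.9k}D$. With (2), this proves the tracking bound.

For another point $w'$ at distance $D'$ from $\mathcal M$, Lemma A.7 gives, for every $t\ge0$,
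$$|\pi(w)-\pi(w')|\lesssim e^{0.01t}\big(e^{-0.9t}(D+D')+e^{at}|w-w'|\big).$$
Thus $\pi$ is continuous. It is the identity on $\mathcal M$.

**Shape.** Near a noncritical point, $\mathcal M$ is an arc of one trajectory, by Lemma A.7.

Let $z$ be critical, and put $v=v_d(z)$. Suppose that distinct points $x_n,x_n'\in\mathcal M$ tend to $z$ and that their unit secants tend to $e$. The map $\phi_{-t}$ is $C^1$ with $D\phi_{-t}(z)=\exp(tH(z))$. Lemma A.7 gives $|\exp(tH(z))e|\lesssim\exp(0.01t)$ for all $t\geq0$, which forces $e=\pm v$.

In a small closed ball about $z$, the river is consequently the graph of a $0.1$-Lipschitz function over a compact set $P$ of coordinates $\langle x-z,v\rangle$. We claim that each point of $P$ near $0$ is a limit of points of $P$ from both sides.

This is clear at noncritical points. At a critical point $z'$ near $z$, orient $v'=v_d(z')$ so that $\langle v',v\rangle\ge\frac12$. Suppose that one side is missing, say the positive side. As $r\downarrow0$,
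$$\phi_t(z'+rv')=z'+re^{-\lambda_d(z')t}v'+o(r).$$
This point has distance at least $re^{-at}/2-o(r)$ from $\mathcal M$. For large fixed $t$, that contradicts Lemma A.6.

The claim shows that $P$ has no gaps near $0$, so $\mathcal M$ is locally a graph over an interval. At every point, secants have a unique limiting direction as both endpoints approach it. The graph is therefore $C^1$.

Thus $\mathcal M$ is a one-dimensional manifold without boundary. It is a retract of $\mathbb R^d$ through $\pi$, so it is connected and is not a circle. Hence it is diffeomorphic to $\mathbb R$.

**Uniqueness.** Let $\mathcal N$ attract at rate $\lambda>a$, and let $m\in\mathcal M$. Then
$$\operatorname{dist}(m,\mathcal N)\le C'e^{-\lambda t}\operatorname{dist}(\phi_{-t}m,\mathcal N)=O\big((1+t)e^{-(\lambda-a)t}\big)\to0.$$
So $\mathcal M\subset\mathcal N$. A closed subset of $\mathbb R$ that is homeomorphic to $\mathbb R$ is all of $\mathbb R$, which gives the second assertion.

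**Alignment.** Along the flow,
$$\frac d{dt}\log|g|=-\frac{\langle g,Hg\rangle}{|g|^2}\le a-\sin^2\vartheta.$$
By (7), $\int_0^t\sin^2\vartheta\le2at+\frac12\log\frac{1+2a}{1-2a}\le2at+3a$. ∎

### A.4 Proof of Theorem 3.3

**Lemma A.8.** *Let $m\in\mathcal M$, and let $w^+=w-\eta(g(w)+\xi)$ be one SGD step with $\eta\le1.9/\Gamma$. Then*
$$\mathbb E|w^+-\phi_\eta m|^2\le(1+8a\eta)|w-m|^2-0.01\eta^2|g(w)|^2+C\eta^2\bar\sigma^2 .$$

*Proof.* Put $r_t=w-\phi_tm$ and $b_t=g(w)-g(\phi_tm)$. Then $w^+-\phi_\eta m=r_0-\int_0^\eta b_t\,dt-\eta\xi$, so
$$\mathbb E|w^+-\phi_\eta m|^2\le|r_0|^2+\int_0^\eta\big(\eta|b_t|^2-2\langle b_t,r_0\rangle\big)dt+\eta^2\sigma^2 .$$

We have $b_t=\bar Hr_t$ for a symmetric matrix with $(\bar H+aI)(\bar H-\Gamma I)\preceq0$. Hence $\langle b_t,r_t\rangle\ge|b_t|^2/\Gamma-2a|r_t|^2$. Also $|r_t-r_0|\le\eta\Delta$ and $2/\Gamma\ge1.05\eta$. The integrand is therefore at most
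$$-0.05\eta|b_t|^2+2\eta\Delta|b_t|+4a|r_t|^2\le-0.02\eta|b_t|^2+8a|r_0|^2+C\eta\Delta^2 .$$
Finally, $|b_t|^2\ge|g(w)|^2/2-\Delta^2$. ∎

*Proof of Theorem 3.3.*

**Distance.** Write $D(w)=\operatorname{dist}(w,\mathcal M)$. We use a standard converse Lyapunov function and its infimal convolution:
$$J(w)=\sup_{t\ge0}e^{t/2}D(\phi_tw),\qquad N_0(w)=\min_z\big(J(z)^2+|w-z|^2\big)\le D(w)^2 .$$
By Lemma A.6, the supremum can be restricted to $t\lesssim1$. So $J$ is $\Lambda$-Lipschitz for an absolute constant $\Lambda$. Also $J\ge D$ and $J(\phi_tz)^2\le e^{-t}J(z)^2$.

Let $z$ attain the minimum. Moving $z$ toward $w$ shows that $|w-z|\le\Lambda J(z)$, so $D(w)\lesssim J(z)$. Comparing $z$ with $\phi_tz$ as $t\downarrow0$ shows that $2\langle w-z,g(z)\rangle\ge J(z)^2$. Consequently,
$$2\langle w-z,g(w)\rangle\ge J(z)^2-2a|w-z|^2\ge c_1D(w)^2$$
for an absolute constant $c_1>0$. Using the same $z$ for $w^+$ gives
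$$\mathbb EN_0(w^+)\le N_0(w)-c_1\eta D(w)^2+\eta^2\big(|g(w)|^2+\sigma^2\big).$$

Put $N=D^2+0.01N_0\asymp D^2$. Add $0.01$ times the last inequality to Lemma A.8, with $m$ nearest to $w$. The gradient terms cancel. For an absolute constant $\omega\in(0,\frac14)$, we obtain
$$\mathbb EN(w_{k+1})\le(1-2\omega\eta_k)\,\mathbb EN(w_k)+C_2\eta_k^2\bar\sigma^2 . \tag{13}$$
Iterating proves part 1.

**Hill component.** The condition on the schedule implies $\eta_{k+1}\ge\eta_k(1-\omega\eta_k)$. Induction in (13) gives $\mathbb EN(w_k)\le(C_2/\omega)\eta_k\bar\sigma^2$. The vector $g(m_k)$ is tangent to $\mathcal M$, so it is orthogonal to $w_k-m_k$. Therefore $|L(w_k)-L(m_k)|\le\Gamma D(w_k)^2/2$, which proves part 2.

**Pace.** The river is connected and has no critical point, so it is the single trajectory $x(t)=\phi_tw_0$. By (1), with $r=|x(t)-x(t')|$,
$$\Delta_{\min}^2|t-t'|\le|L(x(t))-L(x(t'))|\le\Delta r+ar^2/2 . \tag{14}$$

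Consider steps $i<j$ with $T=\tau_j-\tau_i\le1/a+2$. Iterating Lemma A.8 gives
$$\mathbb E|w_j-x(t_i+T)|^2\lesssim\mathbb ED(w_i)^2+\eta T\bar\sigma^2\lesssim\eta T'\bar\sigma^2 .$$
Here $T'=T$ if $i=0$, and $T'=T+1$ otherwise, by part 1. Since $m_j$ is a nearest point, $|x(t_j)-x(t_i+T)|\le2|w_j-x(t_i+T)|$. Thus (14) yields
$$\mathbb E|t_j-t_i-T|\lesssim\beta\sqrt{T'}+a\beta^2T' .$$

If $\tau_k\le1/a$, this proves part 3. Otherwise, divide the run into at most $2a\tau_k$ such blocks. Each contributes $\lesssim\beta/\sqrt a+\beta^2$, and summing completes the proof. ∎

### A.5 Proofs of Proposition 4.1 and Theorem 4.2

Given small $\delta,r_0>0$, choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[r_0,\infty)$, and satisfies $|r\chi'|+|r^2\chi''|\le\delta$. A slowly varying cutoff in $\log r$ has these properties.

Let $A(s,\tau)$, $0\le\tau\le1$, be a smooth family of symmetric matrices that is 1-periodic in $s$, with $A(s,0)$ constant. Direct differentiation gives
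$$\nabla^2_{(s,y)}\Big[\tfrac12y^\top A(s,\chi(|y|))\,y\Big]=0\oplus A(s,\chi(|y|))+O(\delta+r_0), \tag{15}$$
with a constant that depends only on the family. Indeed, terms containing a derivative of $\chi$ are $O(\delta)$. Terms containing an $s$-derivative are $O(|y|)$ and vanish for $|y|\ge r_0$.

*Proof of Proposition 4.1.* Let $A(\tau)$ be $\operatorname{diag}(0,2)$ conjugated by the rotation through the angle $\tau\Theta$. Put $Q(w)=\frac12w^\top A(\chi(|w|))w$. By (15), $Q$ satisfies Assumption 1 when $\delta$ and $r_0$ are small.

For part 1, take $L=Q$. The origin is critical, so (11) gives $|g(m)|\le0.004|m|$ on $\mathcal M$. Since $g(m)=A(\chi(|m|))m+O(\delta|m|)$, each nonzero river point is within angle $0.01$ of $\ker A(\chi(|m|))$. Each half of the river runs from the origin to infinity, so it turns through at least $\Theta-0.02$. Take $\Theta$ large.

For part 2, start from $L=-w_1+w_2^2$. At each prescribed point $z$, replace the quadratic term of the Taylor expansion by $Q(w-z)$. Choose $\Theta$ so that $\nabla L(z)\in\ker A(1)$. Take $r_0$ small enough that the modified balls miss each other and the axis. The axis remains a trajectory of constant speed, so it lies in $\mathcal M$. By Theorem 3.2, it equals $\mathcal M$. ∎

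*Proof of Theorem 4.2.* For small $\iota>0$, let
$$B=\operatorname{diag}(\gamma,-\gamma_{\rm flat},\dots,-\gamma_{\rm flat})+\iota I\in\mathbb R^{p\times p},$$
and choose $\mu$ with $\operatorname{tr}B/p<\mu<\lambda$. If $p>1+\gamma/\gamma_{\rm flat}$, take $\mu=0$, independently of $\lambda$.

Take $p$ rotations that send the first coordinate vector to each coordinate vector in turn. The corresponding conjugates of $B$ average to $(\operatorname{tr}B/p)I$. Every rotation is the exponential of a skew-symmetric matrix. By smoothing a piecewise constant choice, we obtain a smooth 1-periodic skew-symmetric $\Omega(s)$ with
$$\bar A=\int_0^1e^{\Omega(s)}Be^{-\Omega(s)}ds\prec\mu I .$$

Set $A(s,\tau)=e^{\tau\Omega(s)}Be^{-\tau\Omega(s)}$ and
$$L(s,y)=-\Delta s+\tfrac12y^\top A(s,\chi(|y|))\,y .$$
By (15), the Hessian has the required eigenvalues when $\delta$ and $r_0$ are small, for every $\Delta$.

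The axis $y=0$ is a trajectory of speed $\Delta$. Over one period $1/\Delta$, its linearized flow is $1\oplus Y$, where $Y=I-\bar A/\Delta+O(\Delta^{-2})$. For large $\Delta$, the smallest singular value of $Y$ is at least $e^{-\mu/\Delta}$.

Suppose that a $C^1$ hypersurface $\mathcal N$ attracts at rate $\lambda$. Then it is forward invariant. It contains the axis, since for $x$ on the axis,
$$\operatorname{dist}(x,\mathcal N)\le C'e^{-\lambda t}\big(\operatorname{dist}(x,\mathcal N)+\Delta t\big)\to0.$$

Let $v$ be a unit normal to $\mathcal N$ at the origin, and let $t=n/\Delta$ with $n\in\mathbb N$. The map $D\phi_t(0)=1\oplus Y^n$ carries $T_0\mathcal N$ onto $T_{(n,0)}\mathcal N$, and both spaces contain the axis. Hence
$$\operatorname{dist}\big(D\phi_t(0)v,\ T_{(n,0)}\mathcal N\big)\ge e^{-\mu t}.$$
Applying attraction to $w=rv$ and letting $r\downarrow0$ bounds the same distance by $C'e^{-\lambda t}$. Since $\mu<\lambda$, this is impossible for large $n$. ∎
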